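\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cL}{\mathcal{L}}

\title{Recovering the Lowest Layer of Deep Networks\\ at Arbitrary Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel and Panigrahy showed that the lowest layer of a deep network can be recovered from Gaussian samples in polynomial time if its $d$ units have thresholds of order $\sqrt{\log d}$, so high that on most inputs no unit fires. At lower thresholds they obtained an exponential time algorithm. We remove the high threshold assumption. We consider sign units below an arbitrary upper network, and ReLUs below a polynomial of bounded degree in each variable. In polynomial time we recover every unit across whose hyperplane the network has a non-negligible average jump, in value for sign units and in slope for ReLUs. The weight matrix may have polynomial condition number, the labels may be noisy, and the upper network need not be monotone or have linear terms. The algorithm finds differential equations satisfied by the network and extracts the weights from them by convex programming.
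\end{abstract}

\section{Introduction}

Moment methods recover the weights of a network with one hidden layer because each hidden unit contributes a rank-one term to each moment tensor. A second non-linear layer destroys this structure. Every group of units now contributes a term of its own, and the interactions can be much larger than the terms that identify the weights.

We study the model of \citet{GP19}, in which a single function $P$ stands for everything above the lowest layer:
\[
f(x)=P(X_1,\dots,X_d),\qquad X_a=u(y_a),\qquad y_a=w_a^Tx-t_a,\qquad x\sim\mathcal N(0,I_n).
\]
The weights $w_a$ are unit vectors and form the rows of a matrix $W$. The weights, the thresholds $t_a$ and the function $P$ are unknown, and the goal is to find the pairs $(w_a,t_a)$ from random examples.

The main theorem of Goel and Panigrahy recovers $W$ to accuracy $1/\poly(d)$ in polynomial time. It assumes a common threshold $t\ge C\sqrt{\log d}$ for a large constant $C$, a constant condition number, and a polynomial $P$ with bounded coefficients and non-negligible linear terms. At such a threshold two units rarely fire together, so $f$ is close to a network with one hidden layer. We give an algorithm that does not need the interactions to be small. It works even when half of the units fire on a typical input and $P$ has degree $d$.

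\subsection{Our Contributions}

Our main result replaces the high threshold by a condition saying that the unit has an effect on the output. Let $Q_a$ be the derivative $\partial P/\partial X_a$ at $X_a=0$. When $x$ crosses the hyperplane $y_a=0$, it is the jump in $f$ for a sign unit and the jump in the slope of $f$ for a ReLU. With $\phi$ the standard normal density, the \emph{average jump} of unit $a$ is
\begin{equation}\label{eq:jump}
\phi(t_a)\,\bigl|\E[Q_a\mid y_a=0]\bigr|.
\end{equation}

\paragraph{Learning at any threshold.}
\begin{theorem}[informal version of Theorem~\ref{thm:main}]
Let $u$ be the sign function and $P$ be arbitrary, or let $u$ be the ReLU and $P$ have constant degree in each variable. Suppose that $1/\sigma_{\min}(W)$, the thresholds and the second moment of the labels are at most $\poly(n)$ in magnitude. Then every unit with average jump at least $\tau$ can be recovered, up to sign, to accuracy $\eps$ in time $\poly(n,1/\tau,1/\eps)$.
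\end{theorem}

The thresholds may differ from unit to unit and may be zero or negative. No lower bound is needed on the jumps of the other units. The theorem also holds for the probit sigmoid with multilinear $P$. It does not cover the logistic sigmoid, which Goel and Panigrahy treat at thresholds of order $\log d$.

The quantity \eqref{eq:jump} is due to Goel and Panigrahy. For sign units at low thresholds, they used a lower bound on it to obtain polynomial sample complexity with exponential running time (their Theorem~3, for orthogonal weights). We make the running time polynomial and do not need orthogonality.

\paragraph{The high threshold setting.} For sign units and ReLUs, the hypotheses of the earlier main theorem make every average jump non-negligible. That theorem is therefore a special case of ours, and it improves even under its own hypotheses.

\begin{theorem}[informal version of Corollary~\ref{cor:high}]
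If $W$ has constant condition number, $P$ has coefficients $O(1)$, and its linear coefficients have magnitude $\Omega(1)$, then any threshold $t\ge\sqrt{2\ln d}$ allows recovery to accuracy $\eps$ in time $\poly(n,e^{t^2},1/\eps)$. Under these hypotheses the constant $\sqrt2$ cannot be lowered.
\end{theorem}

Previously, arbitrary accuracy also required $P$ to be monotone.

\paragraph{Learning when the average jump vanishes.} The jump may average to zero, as it does for a parity of unbiased units. It is enough that it correlates with some polynomial of degree $D$, and the running time is then $\poly(n^{D+1},1/\tau,1/\eps)$. For algorithms that use only correlations, as ours does, the exponent must grow with $D$. For such algorithms neither the linear independence of the weights nor the degree bound for ReLUs can be dropped (Section~\ref{sec:limits}).

\paragraph{Application to threshold networks.} Suppose the units are sign units and $P$ is a monotone Boolean function, for example a threshold network of any depth with non-negative weights. Then no assumption on the jumps is needed, because the units we recover determine the label up to error $\eps$. With two layers we learn the whole network.

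\begin{theorem}[informal version of Theorem~\ref{thm:ltf}]
A threshold gate with arbitrary real weights, applied to $d\le n$ halfspaces whose normals have constant condition number, is properly learnable under the Gaussian distribution in time $\poly(n,1/\eps)$.
\end{theorem}

\subsection{Related Work}

For linear $P$, polynomial time recovery is known through tensor methods and landscape design \citep{JSA15,GLM17}, including for ReLUs with biases \citep{ATV21}. Positive combinations of ReLUs can now be learned without a conditioning assumption \citep{DDWZ26,Zhe26}. These results use the additive form of the network.

For non-linear $P$, the general algorithms are not polynomial in the width $d$. This is the case for deep ReLU networks \citep{CKM20} and for intersections and other functions of halfspaces \citep{KOS08,Vem10,TV26}. Work on multi-index models \citep{DLB25} recovers the span of the weights for fixed $d$. When $d=n$ the span carries no information. Learning an entire network with two hidden layers is hard under cryptographic assumptions \citep{CGKM22}, even with non-degenerate weights \citep{DSV23}, which is one reason to aim for the lowest layer alone. Among published results for a general non-linear $P$ that use random Gaussian examples and run in time polynomial in $d$, the closest we know of is that of \citet{GP19}.

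Several of our tools come from elsewhere. \citet{Bat09} reconstructs piecewise D-finite functions of one variable from moments by finding an annihilating differential operator, and \citet{LP14} recover algebraic boundaries from moments by Stokes' formula. \citet{DKMRT26} use Gaussian integration by parts to express moments as integrals over a decision boundary. Finding a hidden basis from the Lie algebra of symmetries of a function is an idea of \citet{Kay12}. Our second step combines pseudo-expectations \citep{BKS15}, the log-determinant criterion of \citet{KW60}, and Jennrich's diagonalization \citep{Har70}. The main new ingredient is Lemma~\ref{lem:rigid}, which constrains all approximate annihilators of $f$ using moments of an order that does not depend on $d$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a list of coefficients, and for the spectral norm of a matrix. The $d$th singular value of $W$ is $\sigma_{\min}(W)$, and $\kappa=\|W\|/\sigma_{\min}(W)$. The standard normal density in any dimension is $\phi$, the univariate distribution function is $\Phi$, and $\Phi^c=1-\Phi$. The Dirac distribution is $\delta$, and derivatives are taken in the sense of distributions unless we say otherwise. For a tempered distribution $F$ on $\R^n$ and a polynomial $h$, put
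\[
\langle F,h\rangle=\int F(x)h(x)\phi(x)\,dx,\qquad
[F]_k=\sup\{|\langle F,h\rangle|:\ \deg h\le k,\ \E h^2\le1\}.
\]
Thus $[F]_k$ is the norm of the vector of Hermite coefficients of $F$ of degree at most $k$. Running times count arithmetic operations. Matrix square roots and eigenvectors are needed only to inverse polynomial accuracy, and we treat them as exact. Proofs omitted from the main text are in the appendix.

\section{Recovery at Arbitrary Thresholds}

The algorithm has two steps. The first finds the differential operators of a fixed shape that nearly annihilate $f$, and builds from them a polynomial that nearly vanishes at the units we want. The second finds these approximate zeros. We begin with the assumptions, in which $K\ge1$ is a known bound.

\begin{assumption}[Activation and upper network]\label{as:P}
One of the following holds.
\begin{enumerate}
\item[(a)] \emph{Sign:} $X_a=\one[y_a>0]$, and $P$ is any real function on $\{0,1\}^d$, written as a multilinear polynomial.
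\item[(b)] \emph{Probit:} $X_a=\Phi(y_a/\sigma_a)$ with unknown $\sigma_a\in(0,K]$, and $P$ is multilinear.
\item[(c)] \emph{ReLU:} $X_a=\max(y_a,0)$, and $P$ is a polynomial of degree at most $r$ in each variable, $r\ge1$.
\end{enumerate}
In cases (a) and (b) we put $r=1$, and in case (a) we put $\sigma_a=0$.
\end{assumption}

\begin{assumption}[Weights and labels]\label{as:W}
We have $\sigma_{\min}(W)\ge1/K$ and $|t_a|\le K$. The examples are independent copies of $(x,Y)$, where $\E[Y\mid x]=f(x)$ and $\E Y^2\le K^2$.
\end{assumption}

We regard $Q_a$ as a function of $x$ through the units $X_b$, $b\ne a$.

\begin{definition}[Visible unit]
Let $\mu_a=Q_a\,\delta(y_a)$ for sign units and ReLUs, and $\mu_a=Q_a\,\phi(y_a/\sigma_a)/\sigma_a$ for probit units. Unit $a$ is \emph{$(D,\tau)$-visible} if $[\mu_a]_D\ge\tau$.
\end{definition}

For sign units and ReLUs, $[\mu_a]_0$ is the average jump \eqref{eq:jump}.

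\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:P} and~\ref{as:W} hold with $n\ge2$. Given an integer $D\ge0$ and $\tau,\eps\in(0,1)$, put $N=n^{D+1}K/(\tau\eps)$. There is an algorithm using $N^{O_r(1)}$ samples and time with the following guarantee. With probability at least $1-\eps$, its output can be indexed as $(\hat w_a,\hat t_a)_{a\in S}$, where $S\subseteq[d]$ contains every $(D,\tau)$-visible unit, and
\[
\min_{\pm}\|(\hat w_a,\hat t_a)\pm(w_a,t_a)\|\le\eps\qquad\text{for all }a\in S.
\]
\end{theorem}

In particular, the output contains no spurious units. In the proof, ``visible'' means $(D,\tau)$-visible. We write $A\lesssim B$ if $A\le N^CB$ for a constant $C$ depending only on $r$, and $O^*(B)$ for a quantity of norm $\lesssim B$.

\paragraph{Coordinates.} For the analysis, add dummy units $d+1,\dots,n$ whose weights are an orthonormal basis of the kernel of $W$, with $t_b=\sigma_b=0$. Let $v_1,\dots,v_n$ be the basis dual to $w_1,\dots,w_n$, so that $\|v_b\|\le K$. Then $y_1,\dots,y_n$ are coordinates on $\R^n$, and $\partial_b:=v_b^T\nabla$ equals $\partial/\partial y_b$.

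To treat weights and thresholds together, let $\bar w_0=(1,0)$ and $\bar w_b=(-t_b,w_b)$ in $\R^{n+1}$, and let $\omega_b=\bar w_b/\|\bar w_b\|$. The basis dual to $\omega_0,\dots,\omega_n$ is
\[
\nu_0=\Bigl(1,\sum_{b}t_bv_b\Bigr),\qquad \nu_b=\|\bar w_b\|\,(0,v_b)\quad(b\ge1).
\]
All these vectors have norm $\lesssim1$. For $\xi=(\xi_0,\dots,\xi_n)$ put $\eta_b=\nu_b^T\xi$, so that $\xi=\sum_{b=0}^n\eta_b\omega_b$.

\subsection{Step 1: Finding Differential Equations for the Network}

A sign unit does not change when $y_b$ is multiplied by a positive number. Hence $y_b\partial_bf=0$, whatever the upper network is. The operator $y_b\partial_b$ is unknown, but it lies in a known linear space of small dimension.

Put $s=1$ for sign and probit units and $s=r+1$ for ReLUs. A \emph{symbol} is a polynomial $\Sigma(z,\xi)$ on $\R^{n+1}\times\R^{n+1}$ that is homogeneous of degree $s$ in each argument and does not involve $\xi_0$. It defines a differential operator by substituting $z=(1,x)$ and $\xi_i=\partial/\partial x_i$, with the derivatives written on the right. For ReLUs, $\cL$ is the space of these operators. For sign and probit units, $\cL$ consists of these operators plus arbitrary combinations of the $\partial^2/\partial x_i\partial x_j$ with constant coefficients. In both cases each $L\in\cL$ has a well-defined symbol $\Sigma_L$, which ignores the added terms. The norm $\|L\|$ refers to the coefficients of $L$ in the coordinates $x$.

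\begin{lemma}\label{lem:exact}
For each $b\in[n]$ there is an $L\in\cL$ with $Lf=0$, $\|L\|\lesssim1$ and symbol $(\omega_b^Tz)^s\eta_b^s$. For $b>d$ there is also one with symbol $(\omega_0^Tz)^s\eta_b^s$.
\end{lemma}
\begin{proof}
For sign and probit units take $L=(y_b+\sigma_b^2\partial_b)\partial_b$, which kills both $1$ and $X_b$. For ReLUs take $L=y_b^s\partial_b^s$. It kills $1$, and it kills $X_b^j$ for $1\le j\le r$ because $\partial_b^sX_b^j=j!\,\delta^{(s-1-j)}(y_b)$. For the last claim take $L=\partial_b^s$.
\end{proof}

Other operators may annihilate $f$ too. Moreover, samples only tell us whether $Lf$ is small against polynomials of low degree. The next lemma says that every operator passing this weak test still carries information about every visible unit.

\begin{lemma}[Rigidity]\label{lem:rigid}
There are $m=D+O_r(1)$ and $c=c(r)\in(0,1]$ with the following property. Let $L\in\cL$ satisfy $\|L\|\le1$ and $[Lf]_m\le\gamma\le1$. Then for every visible $a$ and every $z\perp\omega_a$,
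\[
|\Sigma_L(z,\omega_a)|\lesssim\gamma^c\|z\|^s.
\]
\end{lemma}

The idea is that the terms of $Lf$ are eigenvectors of $y_a\partial_a$, with only $O_r(1)$ distinct eigenvalues however large $d$ is. A polynomial of constant degree in $y_a\partial_a$ therefore isolates the most singular part of $Lf$ along the hyperplane $y_a=0$. Applying it raises the order of the moments involved by only a constant.

Let $M$ be the linear map that sends $L\in\cL$ to the Hermite coefficients of $Lf$ of degree at most $m$, so that $\|ML\|=[Lf]_m$.

\begin{lemma}\label{lem:est}
With $(N/\gamma)^{O_r(1)}$ samples and time we can compute $\hat M$ such that $\|\hat M-M\|\le\gamma$ with probability at least $1-\eps/2$.
\end{lemma}

To use Lemma~\ref{lem:rigid} without knowing $\omega_a$, we note that $\Omega\xi\perp\xi$ for every antisymmetric matrix $\Omega$.

\begin{algorithm}[ht]
\caption{FindEquations$(\gamma)$}\label{alg:one}
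\begin{algorithmic}[1]
\STATE Compute $\hat M$ as in Lemma~\ref{lem:est}.
\STATE Compute a basis $(L_i)$ of $\cL$ that is orthonormal for the quadratic form $\|L\|^2+\gamma^{-2}\|\hat ML\|^2$.
\STATE Let $\Omega$ be an antisymmetric $(n+1)\times(n+1)$ matrix with indeterminates above the diagonal. Expand each $\Sigma_{L_i}(\Omega\xi,\xi)$ in monomials of these indeterminates. List all the resulting coefficients as $R_1(\xi),R_2(\xi),\dots$
\STATE Return $R=\sum_\ell R_\ell^2$, a form of degree $4s$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:R}
If $\|\hat M-M\|\le\gamma\le1/2$, then:
\begin{enumerate}
\item[(i)] $\|R\|\lesssim1$, $R(\omega_0)=0$, and $R(\omega_a)\lesssim\gamma^{2c}$ for every visible $a$.
\item[(ii)] For some $C=C(r)$, the polynomial $N^CR-(\eta_i\eta_j)^{2s}$ is a sum of squares for all distinct $i,j\in\{0,\dots,n\}$, and also for $i=j>d$.
\end{enumerate}
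\end{lemma}
\begin{proof}
Each basis element has $\|L_i\|\le1$ and $\|\hat ML_i\|\le\gamma$, so $[L_if]_m\le2\gamma$. The first bound gives $\|R\|\lesssim1$. Symbols vanish at $\xi=\omega_0$. For visible $a$, Lemma~\ref{lem:rigid} gives $|\Sigma_{L_i}(\Omega\omega_a,\omega_a)|\lesssim\gamma^c\|\Omega\|^s$ for all real antisymmetric $\Omega$. By Fact~\ref{f:coef} in the appendix, $|R_\ell(\omega_a)|\lesssim\gamma^c$ for all $\ell$. This proves (i).

If $L$ is an operator from Lemma~\ref{lem:exact}, then $\|\hat ML\|\le\gamma\|L\|$, so its coordinates in the basis $(L_i)$ are $O^*(1)$. For $\|\Omega\|\lesssim1$, the form $\Sigma_L(\Omega\xi,\xi)$ is therefore a combination of the $R_\ell$ with coefficients $O^*(1)$. By Lagrange's identity, $N^CR-\Sigma_L(\Omega\xi,\xi)^2$ is a sum of squares. For $i\ne j$ we may assume $i\ge1$, and we take the symbol $(\omega_i^Tz)^s\eta_i^s$ with $\Omega=\nu_i\nu_j^T-\nu_j\nu_i^T$. For $i=j>d$ we take the symbol $(\omega_0^Tz)^s\eta_i^s$ with $\Omega=\nu_0\nu_i^T-\nu_i\nu_0^T$. In both cases $\Sigma_L(\Omega\xi,\xi)=(\eta_i\eta_j)^s$.
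\end{proof}

\subsection{Step 2: From Equations to Weights}

By Lemma~\ref{lem:R}, a unit vector at which $R$ is small has only one large coordinate $\eta_b$. Since this fact has a sum of squares certificate, it survives a convex relaxation.

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $\xi$ of degree at most $4s$ such that $\pE1=1$, $\pE g^2\ge0$ for $\deg g\le2s$, and $\pE[(\|\xi\|^2-1)g]=0$ for $\deg g\le4s-2$. It satisfies the Cauchy--Schwarz inequality and gives each monomial a value in $[-1,1]$. Every probability measure on the unit sphere defines one. For a square matrix $G$ write
\[
T(G)=\pE[(\xi^TG\xi)\,\xi\xi^T].
\]
We set $\lambda=N^{-C_0}$ and $\gamma=\lambda^{4s/c}$, where $C_0$ is large enough in terms of $r$. The constants hidden in $\lesssim$ and $O^*$ do not depend on $C_0$.

\begin{algorithm}[ht]
\caption{ExtractWeights$(R,\lambda)$}\label{alg:two}
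\begin{algorithmic}[1]
\STATE Among pseudo-expectations with $\pE R\le\lambda^{4s}$, find one that maximizes $\ln\det(T(I)+\lambda I)$ to within an additive error of $1$. Put $H=(T(I)+\lambda I)^{1/2}$.
\STATE Draw $G$ with independent $\mathcal N(0,1)$ entries. For each vector $e$ in an orthonormal eigenbasis of $H^{-1}T(G)H^{-1}$, form the candidate $He/\|He\|$.
\STATE Start a list with $\omega_0$. Add each candidate $\xi$ in turn if $R(\xi)\le\lambda^{1/8}$ and both $\xi$ and $-\xi$ are farther than $\lambda^{1/(32s)}$ from every vector on the list.
\STATE Remove $\omega_0$. Rescale each remaining vector to the form $(-\hat t,\hat w)$ with $\|\hat w\|=1$, and output $(\hat w,\hat t)$.
\end{algorithmic}
\end{algorithm}

Line 1 maximizes a concave function over a bounded set with a semidefinite description of size $n^{O_r(1)}$. Since $R(\omega_0)=0$, mixing the point mass at $\omega_0$ with a small multiple of the uniform measure gives a feasible point at inverse polynomial distance from the relative boundary. The ellipsoid method thus solves the program in polynomial time.

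The next three lemmas assume $\|\hat M-M\|\le\gamma$ and refer to the solution found in line 1. The first says that its fourth moments are nearly those of a mixture of the $\omega_b$.

\begin{lemma}\label{lem:diag}
Let $p_b=\pE\eta_b^4\ge0$. For every $G$,
\[
T(G)=\sum_{b=0}^np_b\,(\omega_b^TG\omega_b)\,\omega_b\omega_b^T+O^*(\lambda^2\|G\|).
\]
\end{lemma}

The log-determinant makes this mixture give weight to all the visible units at once.

\begin{lemma}\label{lem:spread}
For every visible $a$ we have $p_a\ge1/(8(n+1))$.
\end{lemma}

The other weights $p_b$ may have any size, but they do not disturb the diagonalization.

\begin{lemma}\label{lem:round}
With probability at least $1-\eps/2$ over $G$, for every visible $a$ some candidate equals $\pm\omega_a+O^*(\lambda^{1/4})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the two algorithms, and condition on the events of Lemmas~\ref{lem:est} and~\ref{lem:round}. By Lemma~\ref{lem:R}(i), $R$ has Lipschitz constant $\lesssim1$ on the sphere. So the candidate of each visible unit has $R(\xi)\lesssim\lambda^{1/4}$ and passes the test $R(\xi)\le\lambda^{1/8}$.

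Conversely, let a unit vector $\xi$ pass this test. By Lemma~\ref{lem:R}(ii), $|\eta_i\eta_j|\lesssim\lambda^{1/(16s)}$ for $i\ne j$ and for $i=j>d$. Since $1\le\sum_b|\eta_b|$, some $b$ has $|\eta_b|\ge1/(n+1)$. It follows that $b\le d$ and that all other coordinates are $O^*(\lambda^{1/(16s)})$. Hence $\xi=\pm\omega_b+O^*(\lambda^{1/(16s)})$.

For $b\ne b'$ we have $\|\omega_b\pm\omega_{b'}\|\ge1/\|\nu_b\|$, which is much larger than $\lambda^{1/(32s)}$. So the list contains exactly one vector for each index $b$ that occurs, the vector for $b=0$ being $\omega_0$. For $b\ge1$, the last $n$ coordinates of $\omega_b$ have norm at least $1/(2K)$. The error after rescaling is therefore $O^*(\lambda^{1/(16s)})$, which is at most $\eps$.
\end{proof}

\subsection{Learning Thresholds of Halfspaces}

A function is \emph{unate} if it is non-decreasing or non-increasing in each variable. For such $P$ the jumps across a hyperplane cannot cancel, and an isoperimetric inequality shows that the invisible units can be ignored.

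\begin{theorem}\label{thm:ltf}
Consider sign units under Assumption~\ref{as:W}, with $Y=f(x)$ and a unate $P:\{0,1\}^d\to\{0,1\}$. Each of the following can be done with probability at least $1-\eps$.
\begin{enumerate}
\item[(i)] In time $\poly(n,K,1/\eps)$, recover up to sign and to accuracy $\eps$ a set $S$ of units such that $\Pr[f(x)\ne g(X_S)]\le\eps$ for some function $g$.
\item[(ii)] If $P$ is a linear threshold function, output in time $(nK/\eps)^{O(\kappa^2)}$ a linear threshold function of at most $d$ halfspaces that has error at most $\eps$.
\end{enumerate}
\end{theorem}

\section{Visibility under Structural Assumptions}

We now check visibility in the two settings of \citet{GP19}. The first is that of their main theorem. Write $c_a$ for the coefficient of the monomial $X_a$ in $P$.

\begin{corollary}\label{cor:high}
Consider sign units or ReLUs with a common threshold $t$ and $Y=f(x)$. Suppose that $r$, $\kappa$ and all coefficients of $P$ are $O(1)$, and that $d$ is large enough. Suppose also that either
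\begin{enumerate}
\item[(i)] $|c_a|=\Omega(1)$ for all $a$, and $t\ge\sqrt{2\ln d}$; or
\item[(ii)] $|c_a|\ge d^{-O(1)}$ for all $a$, and $t\ge C\sqrt{\ln d}$ for a large enough constant $C$.
\end{enumerate}
Then all $w_a$ can be recovered to accuracy $\eps$, with the correct signs, in time $\poly(n,e^{t^2},1/\eps)$.
\end{corollary}

The time is $\poly(n,1/\eps)$ for $t=O(\sqrt{\log d})$. Some dependence on $t$ is unavoidable, since it takes $\Omega(e^{t^2/2}/d)$ examples to see any unit fire. The constant in (i) is optimal. Indeed, take orthonormal sign units and $P=1-\prod_a(1-X_a)$, whose non-zero coefficients are $\pm1$. If $t\le(1-\alpha)\sqrt{2\ln d}$ for a fixed $\alpha\in(0,1)$, then $f=1$ except with probability $\exp(-d^{\Omega(1)})$. Below this threshold, then, the conditions on the coefficients must give way to a condition such as visibility.

The second setting has orthonormal weights and any thresholds. Here visibility can be read from the Taylor expansion of $P$ at the mean activation $\E X$.

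\begin{corollary}\label{cor:orth}
Consider sign units with orthonormal weights under Assumption~\ref{as:W}. Let $A\subseteq[d]$ with $|A|\le D+1$, and let $P_A$ be the mixed partial derivative of $P$ in the variables of $A$. If $|P_A(\E X)|\prod_{j\in A}\phi(t_j)\ge\tau$, then Theorem~\ref{thm:main} recovers every unit in $A$.
\end{corollary}
\begin{proof}
For $a\in A$ let $h=\prod_{j\in A\setminus\{a\}}w_j^Tx$, so that $\E h^2=1$. The units are independent, $\E[w_j^Tx]=0$, and $\E[X_j\,w_j^Tx]=\phi(t_j)$. Hence $\langle\mu_a,h\rangle=P_A(\E X)\prod_{j\in A}\phi(t_j)$.
\end{proof}

The case $|A|=1$ is the polynomial time version of Theorem~3 of \citet{GP19}.

\section{Limits of Correlational Algorithms}\label{sec:limits}

A \emph{correlational query} of tolerance $\gamma$ specifies a function $\psi$ with $\E\psi^2\le1$ and receives $\E[Y\psi(x)]$ to within $\gamma$. Our algorithm uses the data only through such queries. The following proposition shows that its restrictions are needed in this model. The argument is standard, and example (iii) adapts a construction of \citet{DKKZ20}.

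\begin{proposition}\label{prop:lower}
Fix an odd $k\ge3$. For each of the following descriptions there is a distribution over networks on $\R^n$ with $\E f^2=O_k(1)$ and all thresholds zero, where $\tau>0$ depends only on $k$:
\begin{enumerate}
\item[(i)] $k$ orthonormal sign units, all $(k-1,\tau)$-visible;
\item[(ii)] one $(0,\tau)$-visible ReLU, with $r=k+1$;
\item[(iii)] $k$ pairwise non-parallel sign units with weights in a plane, all $(0,\tau)$-visible.
\end{enumerate}
For any algorithm making at most $n^{k/8}$ correlational queries of tolerance $n^{-k/8}$, with probability $1-o(1)$ the answer $0$ is valid for all of its queries.
\end{proposition}

\section{Conclusion}

High thresholds are not needed to recover the lowest layer. If the weights are linearly independent with polynomial condition number, each unit gives a differential equation that holds regardless of how the units interact, and these equations determine the visible units in polynomial time. We have not optimized the exponent, which is large. It remains open to treat the logistic sigmoid at low thresholds, and to find natural conditions under which the same guarantee holds for ReLUs below a piecewise linear upper network.

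\appendix

\section{Prerequisites}

\subsection{Polynomials and Hermite Coefficients}

\begin{fact}\label{f:calc}
Let $k\le D+O_r(1)$. Let $\Lambda$ be a linear combination, with coefficients $O^*(\alpha)$, of products of at most $j=O_r(1)$ of the operators $y_b,\partial_b$. Then $[\Lambda F]_k\lesssim\alpha\,[F]_{k+j}$ for every tempered distribution $F$.
\end{fact}
\begin{proof}
Integration by parts gives $\langle v^T\nabla F,h\rangle=\langle F,(v^Tx-v^T\nabla)h\rangle$. On polynomials of degree at most $k$, with the Gaussian $L^2$ norm, the raising operator $v^Tx-v^T\nabla$ and the lowering operator $v^T\nabla$ have norm at most $\|v\|\sqrt{k+1}$. Multiplication by $v^Tx$ is their sum. Since $k\lesssim1$, both $[\partial_bF]_k$ and $[y_bF]_k$ are $\lesssim[F]_{k+1}$. Iterate, and sum over the $n^{O_r(1)}$ products.
\end{proof}

\begin{fact}\label{f:coef}
Each coefficient of a form $g$ of degree $\ell$ has magnitude at most $2^\ell\max|g(z)|$, where $z$ ranges over non-negative integer vectors with $\sum_bz_b\le\ell$.
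\end{fact}
\begin{proof}
The coefficient of $z^\alpha$ is the forward difference $\Delta^\alpha g(0)$ divided by $\alpha!$.
\end{proof}

\subsection{Gaussian Inequalities}

These two facts are used only in the applications.

\begin{fact}[{\citealp[Theorem 1]{CDP15}}]\label{f:holder}
Let $Z_1,\dots,Z_k$ be centered, jointly Gaussian vectors. Let $\Gamma$ be their joint covariance and $\Gamma_0$ its block diagonal part. Let $p>0$ and let $F_1,\dots,F_k\ge0$ be measurable. If $\Gamma\preceq p\Gamma_0$, then
\[
\E\prod_iF_i(Z_i)\le\prod_i\bigl(\E F_i(Z_i)^p\bigr)^{1/p}.
\]
If $\Gamma\succeq p\Gamma_0$, the reverse inequality holds.
\end{fact}

\begin{fact}[{\citealp{BL96}}]\label{f:iso}
The standard Gaussian measure conditioned on an open convex set satisfies the Gaussian isoperimetric inequality. That is, a set of conditional measure $p$ has conditional boundary measure at least $\phi(\Phi^{-1}(p))\ge\frac12\min(p,1-p)$.
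\end{fact}

\section{Recovery at Arbitrary Thresholds}

\subsection{Proof of Lemma~\ref{lem:rigid} for Sign and Probit Units}

Here $s=1$ and $\mu_a=\partial_af$. Put $\tilde y_b=y_b+\sigma_b^2\partial_b$ and $\theta_b=\tilde y_b\partial_b$. We have $\theta_bf=0$ by the proof of Lemma~\ref{lem:exact}. Operators with different indices commute, and
\[
\theta_b\tilde y_b=\tilde y_b(\theta_b+1),\qquad \theta_b\partial_b=\partial_b(\theta_b-1),\qquad \partial_b\tilde y_b=\theta_b+1.
\]
Write
\[
L=\sum_{i=1}^nA_{i0}\,\partial_i+\sum_{i,j=1}^nA_{ij}\,\tilde y_j\partial_i+\sum_{i,j=1}^nB_{ij}\,\partial_i\partial_j .
\]
Using $\tilde y_j$ in place of $y_j$ affects only $B$, so $\Sigma_L(z,\bar w_a)=\sum_{j=0}^nA_{aj}\,\bar w_j^Tz$. The term $j=a$ vanishes for $z\perp\omega_a$. It is thus enough to show that $|A_{aj}|\lesssim\gamma$ for $j\ne a$.

Let $e_1,\dots,e_n$ be the standard basis. By the relations above, $\partial_if$, $\tilde y_j\partial_if$ and $\partial_i\partial_jf$ are joint eigenvectors of $(\theta_1,\dots,\theta_n)$, with eigenvalues $-e_i$, $e_j-e_i$ and $-e_i-e_j$ respectively. The eigenvalues of each $\theta_b$, and of $\Theta=\sum_b\theta_b$, on these vectors lie in $\{-2,-1,0,1\}$. Let $\pi_k$ be the cubic that equals $1$ at $k$ and $0$ at the other three points of this set. Then
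\begin{align*}
\pi_{-1}(\Theta)\,\pi_{-1}(\theta_a)\,Lf&=A_{a0}\,\partial_af,\\
\partial_j\,\pi_{1}(\theta_j)\,\pi_{-1}(\theta_a)\,Lf&=A_{aj}\,\partial_j\tilde y_j\partial_af=A_{aj}\,\partial_af\qquad(j\ne0,a).
\end{align*}
The operators applied to $Lf$ have degree at most $13$ in the $y_b$ and $\partial_b$. By Fact~\ref{f:calc},
\[
|A_{aj}|\,\tau\le|A_{aj}|\,[\mu_a]_D\lesssim[Lf]_{D+13}\qquad(j\ne a).
\]
The lemma follows with $m=D+13$ and $c=1$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid} for ReLUs}

Here $s=r+1\ge2$, and we put $\theta_b=y_b\partial_b$. Every distribution below is a finite sum of tensor products of univariate distributions in $y_1,\dots,y_n$, so all products are well defined. All subscripts $k$ are at most $D+O_r(1)$. Write
\[
L=\sum_{|\alpha|\le s,\ |\beta|=s}A_{\alpha\beta}\,y^\alpha\partial^\beta,
\qquad q=\sum_{\alpha:\ \alpha_a=0}A_{\alpha,se_a}\,y^\alpha,
\]
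where $|A_{\alpha\beta}|\lesssim1$. For $z\perp\omega_a$,
\[
\Sigma_L(z,\bar w_a)=\sum_{\alpha:\ \alpha_a=0}A_{\alpha,se_a}\,(\bar w_0^Tz)^{s-|\alpha|}\prod_{j\ne0,a}(\bar w_j^Tz)^{\alpha_j}.
\]
So it suffices to prove $\|q\|\lesssim\gamma^c$, where the norm is that of the coefficients in $y$. We first show that $q\mu_a$ has small moments, and then divide by $\mu_a$.

\paragraph{Isolating one hyperplane.} Write $f=\sum_{j=0}^rB_jX_a^j$, where $X_a^0=1$, the $B_j$ do not depend on $y_a$, and $B_1=Q_a$. The term $y^\alpha\partial^\beta(B_jX_a^j)$ is an eigenvector of $\theta_a$ with eigenvalue $j+\alpha_a-\beta_a$. It is zero if $j=0<\beta_a$. The eigenvalues of the non-zero terms therefore lie in $\{1-s,\dots,r+s\}$. Since $1-s<0$, the value $1-s$ occurs only for $j=1$, $\alpha_a=0$ and $\beta=se_a$. These terms of $Lf$ add up to $q\,Q_a\,\delta^{(s-2)}(y_a)$.

Let $\pi$ be the interpolating polynomial that is $1$ at $1-s$ and $0$ on the rest of this range. Using $y^k\delta^{(k)}(y)=(-1)^kk!\,\delta(y)$, we get
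\[
y_a^{s-2}\,\pi(\theta_a)\,Lf=(-1)^{s}(s-2)!\;q\mu_a .
\]
The same identity holds for the operator $\partial_a^s$ in place of $L$, with $q=1$. Since $[f]_k\le K$ for all $k$, Fact~\ref{f:calc} gives
\begin{equation}\label{eq:isolate}
[q\mu_a]_k\lesssim[Lf]_{k+O_r(1)},\qquad[\mu_a]_k\lesssim1.
\end{equation}

\paragraph{Differentiating piecewise.} Let $\mathcal V$ be the space of functions of $(y_b)_{b\ne a}$ that agree on each open orthant with a polynomial of degree at most $r+s$ in each variable. It contains $Q:=Q_a$ and $qQ$. For $F\in\mathcal V$ put $\{F\}_k=[F\,\delta(y_a)]_k$. For $b\ne a$, let $\partial_b^\circ F\in\mathcal V$ be the classical derivative taken inside each orthant, which ignores the jumps of $F$.

Let $\chi$ be the interpolating polynomial with $\chi(0)=0$ and $\chi(1)=\dots=\chi(r+s)=1$. We claim that $\partial_b^\circ=\partial_b\,\chi(\theta_b)$ on $\mathcal V$. It suffices to check this on the functions $y_b^j\one[\pm y_b>0]$, which are eigenvectors of $\theta_b$ with eigenvalue $j$. For $j=0$ both sides give zero. For $j\ge1$ the function is continuous, so its classical and distributional derivatives agree. Fact~\ref{f:calc} now gives
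\begin{equation}\label{eq:piece}
\{\partial_b^\circ F\}_k\lesssim\{F\}_{k+O_r(1)}\qquad(F\in\mathcal V).
\end{equation}

\paragraph{Dividing by $\mu_a$.} We prove the following by induction on $\ell=0,\dots,s$.

\begin{quote}
There are constants $C_\ell\ge0$ and $c_\ell\in(0,1]$, depending only on $r$, with this property. Let $\gamma\le1$, and let $q$ be any polynomial in $(y_b)_{b\ne a}$ of degree at most $\ell$ with $\|q\|\lesssim1$ and $\{qQ\}_{D+C_\ell}\lesssim\gamma$. Then $\|q\|\lesssim\gamma^{c_\ell}$.
\end{quote}

The case $\ell=s$, together with \eqref{eq:isolate}, proves the lemma. The case $\ell=0$ holds because $\{Q\}_D\ge\tau$.

Let $\ell\ge1$, let $q_\ell$ be the homogeneous part of $q$ of degree $\ell$, and put $J=r\ell$. Fix a non-negative integer vector $z=(z_b)_{b\ne a}$ with $\sum_bz_b\le\ell$, and put $\nabla_z=\sum_bz_b\partial_b^\circ$. At most $\ell$ entries of $z$ are non-zero, and on each orthant $Q$ has degree at most $r$ in each variable. Hence $\nabla_z^jQ=0$ for $j>J$. Also $\nabla_z^\ell q=\ell!\,q_\ell(z)$. For $0\le j\le J$, the Leibniz rule on each orthant gives
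\[
\nabla_z^{\ell+j}(qQ)=\frac{(\ell+j)!}{j!}\,q_\ell(z)\,\nabla_z^jQ+\sum_{i=1}^{\ell}\binom{\ell+j}{\ell-i}(\nabla_z^{\ell-i}q)\,\nabla_z^{j+i}Q .
\]
Choose $C_\ell\ge C_{\ell-1}$ large enough that \eqref{eq:piece} gives $\{\nabla_z^{\ell+j}(qQ)\}_{D+j}\lesssim\gamma$ for all $j\le J$. The polynomial $\nabla_z^{\ell-i}q$ has degree at most $i$ and coefficients $O^*(1)$. By Fact~\ref{f:calc}, the numbers $\Delta_j=\{\nabla_z^jQ\}_{D+j}$ satisfy
\[
|q_\ell(z)|\,\Delta_j\lesssim\gamma+\sum_{i=1}^\ell\Delta_{j+i}\quad(0\le j\le J),\qquad \Delta_j=0\quad(j>J).
\]
Multiply by $|q_\ell(z)|^{J-j}$ and use $|q_\ell(z)|\lesssim1$. Downward induction on $j$ gives $|q_\ell(z)|^{J+1-j}\Delta_j\lesssim\gamma$. Since $\Delta_0\ge\tau$, we conclude that $|q_\ell(z)|\lesssim\gamma^{1/(J+1)}$.

This holds for every such $z$, so $\|q_\ell\|\lesssim\gamma^{1/(J+1)}$ by Fact~\ref{f:coef}. By Fact~\ref{f:calc} and the second bound in \eqref{eq:isolate},
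\[
\{(q-q_\ell)Q\}_{D+C_{\ell-1}}\lesssim\gamma+\|q_\ell\|\lesssim\gamma^{1/(J+1)}.
\]
Applying the induction hypothesis to $q-q_\ell$ finishes the step, with $c_\ell=c_{\ell-1}/(J+1)$. Both inductions have length $O_r(1)$, so the hidden constants depend only on $r$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

The matrix $M$ has $N^{O_r(1)}$ entries. Each has the form $\langle Lf,h\rangle$ for a monomial operator $L$ and a normalized Hermite polynomial $h$ of degree at most $m$. Integrating by parts as in Fact~\ref{f:calc}, the entry equals $\E[Yg(x)]$ for an explicit polynomial $g$ of degree at most $m+2s$ with $\E g^2\lesssim1$. Gaussian hypercontractivity gives $\E g^4\le9^{m+2s}(\E g^2)^2\lesssim1$, since $2^D\le N$. By the inequalities of H\"older and Markov, for $B\ge1$,
\[
\bigl|\E[Yg\,\one[|Y|>B]]\bigr|\le K\,(\E g^4)^{1/4}\,(K/B)^{1/2}\lesssim B^{-1/2}.
\]
The variable $Yg\,\one[|Y|\le B]$ has variance $\lesssim B^2$. Take $B$ to be a large power of $N/\gamma$, and estimate each entry by the empirical mean of this variable. Chebyshev's inequality and a union bound prove the lemma. \qed

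\subsection{Omitted Proofs for Step 2}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Let $i\ne j$. Lemma~\ref{lem:R}(ii) gives $\pE(\eta_i\eta_j)^{2s}\lesssim\lambda^{4s}$. The univariate polynomial $\lambda^4+\lambda^{4-4s}z^{2s}-z^2$ is non-negative, so it is a sum of squares. Substituting $z=\eta_i\eta_j$ gives $\pE(\eta_i\eta_j)^2\lesssim\lambda^4$. By Cauchy--Schwarz, $|\pE[\eta_i\eta_j\eta_k\eta_l]|\lesssim\lambda^2$ for all $k,l$. Now substitute $\xi=\sum_b\eta_b\omega_b$ in the definition of $T(G)$. The terms with four equal indices give the stated sum, and the others contribute $O^*(\lambda^2\|G\|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Put $k=n+1$. By Lemma~\ref{lem:R}(i), $R(\omega_a)\lesssim\lambda^{8s}$, so the point mass at $\omega_a$ is feasible in line 1. Mix it into $\pE$ with weight $1/(k+1)$. For the mixture, the matrix in the objective is at least $\frac{k}{k+1}(H^2+\omega_a\omega_a^T/k)$ in the semidefinite order. The objective thus increases by at least $\ln(1+\|H^{-1}\omega_a\|^2/k)-1$. The increase is at most $1$, so $\|H^{-1}\omega_a\|^2\le7k$.

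Lemma~\ref{lem:diag} with $G=I$ gives
\begin{equation}\label{eq:H}
H^2\nu_a=p_a\omega_a+O^*(\lambda),\qquad\|H\nu_a\|^2=p_a+O^*(\lambda).
\end{equation}
Therefore $1=(\omega_a^T\nu_a)^2\le\|H^{-1}\omega_a\|^2\|H\nu_a\|^2\le7k\,(p_a+O^*(\lambda))$, which gives $p_a\ge1/(8k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By Markov's inequality, $\|G\|\lesssim1$ except with probability $\eps/4$. Fix a visible $a$, and put
\[
e=\frac{H\nu_a}{\|H\nu_a\|},\qquad\zeta_b=\sqrt{p_b}\,H^{-1}\omega_b,\qquad g_b=\omega_b^TG\omega_b .
\]
For $b\ne a$ we have $e\perp\zeta_b$ exactly. Apply $H^{-1}$ to the first equation of \eqref{eq:H}. Since $\|H^{-1}\|\le\lambda^{-1/2}$, the second equation and Lemma~\ref{lem:spread} give $\zeta_a=e+O^*(\sqrt\lambda)$. When $\|G\|\lesssim1$, Lemma~\ref{lem:diag} then yields
\[
H^{-1}T(G)H^{-1}=g_a\,ee^T+T'+O^*(\sqrt\lambda),\qquad T'=\sum_{b\ne a}g_b\,\zeta_b\zeta_b^T,\qquad T'e=0.
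\]

The component of $G$ along $\nu_a\nu_a^T/\|\nu_a\|^2$ is a standard normal variable, independent of the rest of $G$. It does not affect $T'$, and it enters $g_a$ with coefficient $\|\nu_a\|^{-2}$. So the probability that $g_a$ is within $\lambda^{1/4}$ of an eigenvalue of $T'$ is $\lesssim\lambda^{1/4}$. Summed over $a$, this is at most $\eps/4$.

Outside these events, $g_a$ is a simple eigenvalue of $g_aee^T+T'$, at distance at least $\lambda^{1/4}$ from the others. By the Weyl and Davis--Kahan inequalities, $H^{-1}T(G)H^{-1}$ has a simple eigenvalue with unit eigenvector $e'=e+O^*(\lambda^{1/4})$. Finally, $\|H\|\le\sqrt2$, so \eqref{eq:H} gives $He'=\sqrt{p_a}\,\omega_a+O^*(\lambda^{1/4})$. Normalizing and using Lemma~\ref{lem:spread} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ltf}}

Run the algorithm of Theorem~\ref{thm:main} with $D=0$, a parameter $\tau\le1/(2d)$ and an accuracy $\eps'\le\eps/3$. Let $S$ be the set of units it returns. Since $P$ is Boolean and unate, $Q_a$ takes values in $\{0,1\}$ or in $\{0,-1\}$. Thus $[\mu_a]_0$ is the Gaussian surface measure of the part of the decision boundary of $f$ that lies in the hyperplane $y_a=0$.

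The hyperplanes of $S$ cut $\R^n$ into open convex cells. Let $g$ be the majority value of $f$ on each cell. Inside a cell, the decision boundary lies in the hyperplanes of the units outside $S$. Apply Fact~\ref{f:iso} in each cell, multiply by the measure of the cell, and sum. This gives
\[
\Pr[f\ne g]\le2\sum_{a\in[d]\setminus S}[\mu_a]_0\le2d\tau .
\]
Taking $\tau=\eps/(2d)$ proves (i).

For (ii), write $f=\one[U+Z>0]$, where $U$ is affine in $X_S$ and $Z$ is linear in the other units. Let $z$ be a median of $Z$, and put $f'=\one[U+z>0]$. The event $A=\{g=0,f'=1\}$ depends on $(y_a)_{a\in S}$, and $B=\{Z\ge z\}$ depends on $(y_a)_{a\in[d]\setminus S}$. Their intersection lies in $\{f\ne g\}$. The covariance $\Gamma=WW^T$ of these two blocks satisfies $\Gamma\succeq\sigma_{\min}(W)^2I\succeq\kappa^{-2}\Gamma_0$. By the reverse inequality in Fact~\ref{f:holder},
\[
2d\tau\ge\Pr[A\cap B]\ge(\Pr[A]/2)^{\kappa^2}.
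\]
The same argument applies to $\{g=1,f'=0\}$ and $\{Z\le z\}$. Hence $\Pr[f\ne f']\le5(2d\tau)^{1/\kappa^2}$.

Each recovered halfspace agrees with $X_a$ or with $1-X_a$ except with probability $O(\eps')$. So some linear threshold function of the recovered halfspaces has error at most $5(2d\tau)^{1/\kappa^2}+O(d\eps')$. Let $m_0=\poly(d/\eps)$ be a sample size at which, by the VC bound, all linear threshold functions of these halfspaces have empirical error within $\eps$ of their true error, with probability $1-\eps/3$. Choose $\tau=(\eps/2d)^{O(\kappa^2)}$ and $\eps'=(\eps/2d)^{O(1)}$ so that the error above is at most $\eps/(3m_0)$. Then $m_0$ fresh examples admit a consistent linear threshold function with probability at least $1-\eps/3$. Linear programming finds one, and its error is at most $\eps$. \qed

\section{Proof of Corollary~\ref{cor:high}}

Put $\sigma=\sigma_{\min}(W)$. The rows of $W$ are unit vectors, so $1/\kappa\le\sigma\le1\le\|W\|\le\kappa$. Fix $a$, and let $\rho_j=w_j^Tw_a$ for $j\ne a$. Then $\sum_j\rho_j^2\le\kappa^2$. Also $1-|\rho_j|\ge\sigma^2$, because $\|w_a\pm w_j\|^2\ge2\sigma^2$.

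Condition on $y_a=0$. Each $y_j$ is then Gaussian with mean $-(1-\rho_j)t$ and variance $1-\rho_j^2\in[\sigma^2,1]$. The joint covariance is at most $\|W\|^2I$, and hence at most $\kappa^2$ times its diagonal. The probability that unit $j$ fires is
\[
\alpha_j=\Phi^c\Bigl(t\sqrt{\tfrac{1-\rho_j}{1+\rho_j}}\Bigr)\le e^{-t^2/(4\kappa^2)} .
\]
A Gaussian with non-positive mean and variance at most $1$, conditioned to be positive, is stochastically dominated by $|\mathcal N(0,1)|$. So $\E[(1+X_j)^k\mid y_a=0]\le1+O_k(\alpha_j)$ for each fixed $k$. The coefficients of $P$ are $O(1)$, which gives $|Q_a-c_a|\le O(1)\bigl(\prod_{j\ne a}(1+X_j)^r-1\bigr)$. By Fact~\ref{f:holder} with $p=\kappa^2$,
\[
\E\bigl[|Q_a-c_a|\bigm|y_a=0\bigr]\le O(1)\Bigl(\exp\Bigl(O\Bigl(\sum_{j\ne a}\alpha_j\Bigr)\Bigr)-1\Bigr).
\]

In case (ii), $\sum_j\alpha_j\le d^{1-C^2/(4\kappa^2)}$, so the right side is at most $|c_a|/2$ for large $C$.

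In case (i) we split the sum. If $\rho_j\le t^{-2}$, the inequality $\frac{1-\rho}{1+\rho}\ge1-2\rho$ gives $\alpha_j\le\Phi^c(\sqrt{t^2-2})=O(1/(dt))$. At most $\kappa^2t^4$ indices have $\rho_j>t^{-2}$. Hence
\[
\sum_j\alpha_j\le O(1/t)+\kappa^2t^4e^{-t^2/(4\kappa^2)},
\]
which tends to $0$ as $d\to\infty$. The error is again at most $|c_a|/2$.

In both cases every unit has $[\mu_a]_0\ge\phi(t)|c_a|/2$. The same use of Fact~\ref{f:holder} without conditioning gives
\[
\E f^2\le O(1)\,\E\prod_j(1+X_j)^{2r}\le O(1)\exp\bigl(O(d\,\Phi^c(t))\bigr)=O(1).
\]
So Theorem~\ref{thm:main} applies with $D=0$, $K=O(t)$ and $1/\tau=\poly(d)\,e^{t^2/2}$. We fix the sign of each output by requiring $\hat t_a>0$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

In each case we first construct a network $g$ on $\R^j$, with $j\le k$, that is orthogonal to all polynomials of degree less than $k$.

\begin{enumerate}
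\item[(i)] Take $g=\prod_{a\le k}(2X_a-1)$ with orthonormal weights. Visibility follows from the proof of Corollary~\ref{cor:orth}.
\item[(ii)] Take $P(X)=Xp(X)$, where $p$ is the orthogonal polynomial of degree $k$ for the weight $z\phi(z)$ on $(0,\infty)$. The roots of $p$ are positive, so $Q_1=p(0)\ne0$.
\item[(iii)] Take $g=\sum_{a\le k}(2X_a-1)$, with $w_a\in\R^2$ at angle $2\pi a/k$. Here $Q_a=2$. The function $g$ is odd and invariant under rotation by $2\pi/k$. Averaging a polynomial of degree less than $k$ over these rotations gives a radial polynomial, which is even and so orthogonal to $g$.
\end{enumerate}

Let $f_U(x)=g(Ux)$, where $U$ is a uniformly random $j\times n$ matrix with orthonormal rows. The Hermite expansion of $g$ starts at degree $k$, so $|\E_x[f_Uf_V]|\le\|UV^T\|^k\,\E g^2$. For fixed $U$, the average of this bound over $V$ is $O_k(n^{-k/2})$. By the Schur test, the integral operator with kernel $\E_x[f_Uf_V]$ has norm $O_k(n^{-k/2})$. Hence $\E_U(\E_x[f_U\psi])^2=O_k(n^{-k/2})$ whenever $\E\psi^2\le1$.

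By Markov's inequality, $0$ is an invalid answer to a fixed query with probability $O_k(n^{-k/4})$. Fix the algorithm's random bits, and take a union bound over the queries it makes when every answer is $0$. \qed

\end{document}
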